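# On the Limits of Fixed Proposal Components in Adaptive Metropolis Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when mixing a fixed symmetric density into the proposal of an adaptive Metropolis algorithm can guarantee Containment, however the rest of the symmetric proposal is adapted. Consider a target on $\mathbb R^d$, $d\ge2$, which has regular contours and satisfies $|x|\,|\nabla\log\pi(x)|\asymp g(|x|)$, with $g\ge e$ non-decreasing and regularly varying. We prove that such a density exists if and only if $\int^\infty dr/(r\,g(r)\log g(r))<\infty$. Tails of log-normal type narrowly fail this test. When the test fails, every fixed proposal which is bounded below near the origin can be made non-ergodic by an adaptive component whose weight tends to zero.

## 1 Introduction

Adaptive Metropolis algorithms, which go back to Haario et al. [7], tune a symmetric proposal distribution while they run. A common precaution, used by Roberts and Rosenthal [14], is to draw the proposal from a fixed density $q_0$ with some probability $\theta>0$. The hope is that $q_0$ keeps the algorithm stable whatever the adapted part does.

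Bai, Roberts and Rosenthal [2, Theorem 6] justified this hope for light-tailed targets with regular contours. For lighter-than-exponential tails, any $q_0$ which is bounded below near the origin gives Containment. For exponential tails, a sufficiently wide $q_0$ does. For tails like $\exp(-|x|^m)$ with $m<1$, their result is of a different kind, since *all* the proposals must be supported in one bounded set. This leaves open how heavy the tails can be before a fixed component alone stops being enough.

Other work does not settle this question. The results of Saksman and Vihola [15] and Vihola [16] for covariance adaptation in general dimension assume lighter-than-exponential tails. Atchadé and Fort [1] treat tails like $\exp(-|x|^m)$, with Gaussian proposals whose covariances lie in a compact set. Craiu et al. [5] require bounded jumps and use a fixed kernel outside a compact set. Chotard [4] assumes that the state and the parameter are bounded in probability. The lower bounds of Brown and Rosenthal [3] concern the speed of convergence, rather than its failure.

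We show that the fixed-component method extends far beyond exponential tails, and we find where it ends. For $d\ge2$ and targets with regular contours and regularly varying steepness, the answer is an exact integral test. For example, a suitable fixed component exists for tails
$$\exp\{-(\log|x|)^2(\log\log|x|)^b\}$$
when $b>0$, but none exists when $b=0$. We also give one explicit density which works for all three tail classes of [2] when $d\ge2$, with no restriction on the adapted part other than symmetry.

Two earlier ideas are relevant. Jarner and Roberts [9] showed that heavy-tailed proposals improve the convergence rates of non-adaptive Metropolis algorithms. Łatuszyński, Roberts and Rosenthal [10] constructed a target and a non-ergodic adaptive Gibbs sampler whose kernels converge to an ergodic kernel. Our lower bound exhibits the latter behaviour for standard targets, including every Student distribution with $d\ge2$, and it holds however heavy the tails of the limiting proposal are.

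### 1.1 Preliminaries

Let $\pi$ be a probability density on $\mathbb R^d$. Write $\hat x=x/|x|$, and let $B(x,r)$ be the closed ball with centre $x$ and radius $r$. We use the first two assumptions of [2].

**Assumption 1.** *The density $\pi$ is bounded, and is bounded away from zero on compact sets.*

Set $U(x):=\log(\sup\pi/\pi(x))\ge0$.

**Assumption 2** (Regular contours)**.** *The function $U$ is continuously differentiable, $\nabla U(x)\neq0$ for large $|x|$, and*
$$\liminf_{|x|\to\infty}\ \langle\hat x,\nabla U(x)\rangle/|\nabla U(x)|>0 .$$

For a symmetric density $q(z)=q(-z)$, the Metropolis kernel $P_q$ proposes $y=x+z$ with $z\sim q$, and accepts with probability $\min\{1,e^{U(x)-U(y)}\}$. Note that $P_q$ is affine in $q$.

An *adaptive Metropolis algorithm* is a process $(X_n,\Gamma_n)$, with natural filtration $\mathcal G_n$, such that
$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal G_n)=P_{\Gamma_n}(X_n,\cdot).$$
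Here $P_\gamma:=P_{q_\gamma}$ for a measurable family $\{q_\gamma\}$ of symmetric densities. The following three properties are understood to hold from every initial value $(x_0,\gamma_0)$.

- *Ergodicity:* the law of $X_n$ tends to $\pi$ in total variation.
- *Diminishing Adaptation:* $D_n:=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|_{\rm TV}\to0$ in probability.
- *Containment:* for each $\epsilon>0$, the sequence $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability, where $M_\epsilon(x,\gamma):=\inf\{k\ge1:\|P_\gamma^k(x,\cdot)-\pi\|_{\rm TV}\le\epsilon\}$.

**Theorem 1** ([13])**.** *An adaptive algorithm which satisfies Diminishing Adaptation and Containment is ergodic.*

By a *fixed component* we mean a symmetric density $q_0$ which is bounded away from zero on a neighbourhood of the origin. We write $P_0:=P_{q_0}$.

**Definition 1.** *A fixed component $q_0$ is a* safeguard *for $\pi$ if, for every $\theta\in(0,1)$, Containment holds for every adaptive Metropolis algorithm with $q_\gamma\ge\theta q_0$ for all $\gamma$.*

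**Definition 2.** *A fixed component $q_0$ is* fragile *for $\pi$ if the following holds for every $x_0\in\mathbb R^d$ and $\epsilon\in(0,1)$. There are deterministic numbers $\epsilon\ge\epsilon_n\downarrow0$, and an adaptive Metropolis algorithm started at $x_0$, such that $q_\gamma\ge(1-\epsilon)q_0$ for all $\gamma$, $q_{\Gamma_n}\ge(1-\epsilon_n)q_0$ for all $n$, and for every ball $B$,*
$$\liminf_{n\to\infty}\mathbb P(X_n\in B)=0,\qquad \liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb P(X_k\in B)=0. \tag{1}$$

The algorithm in Definition 2 has $D_n\le\epsilon_n$. However, the total variation distance between the law of $X_n$ and $\pi$ has upper limit one, and the weak law of large numbers fails for indicators of balls. By Theorem 1, Containment fails too. So a fragile component gives no guarantee for any weight $\theta<1$.

### 1.2 Organisation of the Paper

Section 2 states the integral test. Section 3 gives a single safeguard for a large class of targets, and shows that the exponents in two resulting tail conditions are optimal. The proofs are collected in Section 4.

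## 2 An Integral Test for Safeguards

We measure the tails of $\pi$ by the *steepness* $s(x):=|x|\,|\nabla U(x)|$. For a non-decreasing function $g:[1,\infty)\to[e,\infty)$, define
$$I(g):=\int_1^\infty\frac{dr}{r\,g(r)\log g(r)} .$$

**Theorem 2.** *Let $d\ge2$, and let $g:[1,\infty)\to[e,\infty)$ be non-decreasing.*

(i) *Suppose that $I(g)<\infty$. Then there is a fixed component $q_g$, depending only on $g$ and $d$, which is a safeguard for every target satisfying Assumptions 1 and 2 and*
$$\liminf_{|x|\to\infty}s(x)/g(|x|)>0 .$$

(ii) *Suppose that $I(g)=\infty$, and that $g(er)\le2g(r)$ for all large $r$. Then every fixed component is fragile for every target satisfying Assumptions 1 and 2 and*
$$\liminf_{|x|\to\infty}s(x)>0,\qquad\limsup_{|x|\to\infty}s(x)/g(|x|)<\infty .$$

The two parts are proved in Sections 4.2 and 4.3.

**Corollary 1.** *Let $d\ge2$, and let $\pi$ satisfy Assumptions 1 and 2. Suppose that $s(x)\asymp g(|x|)$ as $|x|\to\infty$, where $g\ge e$ is non-decreasing and regularly varying. If $I(g)<\infty$, then $\pi$ has a safeguard. If $I(g)=\infty$, then every fixed component is fragile.*

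Proof: If $I(g)=\infty$, the index of regular variation must be zero, so $g(er)/g(r)\to1$. Thus Theorem 2 applies in both cases. □

**Example 1.** Let $d\ge2$. A Student distribution has $s(x)\asymp1$, so every fixed component is fragile, whatever the number of degrees of freedom.

Next, put $\ell=\log|x|$, and let $\pi$ be positive and smooth, with
$$\pi(x)\propto\exp\{-\ell^{a}(\log\ell)^{b}(\log\log\ell)^{c}\}\quad\text{for large }|x|,\qquad a>1 .$$
Then $s(x)\asymp\ell^{a-1}(\log\ell)^b(\log\log\ell)^c$. So a safeguard exists exactly when $(a,b,c)$ is greater than $(2,0,1)$ in lexicographic order. In particular, there is none for the log-normal type tail $\exp\{-(\log|x|)^2\}$.

**Remark 1.** The form of the test can be explained informally. While $\log|x|$ grows by one, $U$ grows by about $g$. A Metropolis step raises $U$ by at most $1/e$ on average. Opposing this at every scale would cost proposal mass about $1/g$ per scale, which suggests the test $\int dr/(rg)<\infty$. However, jumps of a single length are effective over about $\log g$ scales, and it is enough to obstruct the chain at widely separated radii. Accordingly, $q_g$ is a mixture of uniform densities on balls of radii $\exp(2^i)$. Part (ii) shows that no other design does better.

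**Remark 2.** Part (ii) concerns the worst case over adaptation schemes. It does not say that covariance adaptation fails, and it gives no rate for $\epsilon_n$. It is also specific to symmetric proposals. Mixing in an independence sampler with bounded importance weights would give a global minorisation.

## 3 A Universal Safeguard

We now fix one density in advance. With $\langle z\rangle:=16+|z|$, let
$$q_*(z)\propto\frac1{\langle z\rangle^{d}\,\log\langle z\rangle\,(\log\log\langle z\rangle)^2}.$$
The next result assumes neither smoothness nor unimodality. It involves only the radius and the volume of the level sets,
$$R(u):=\sup\{|x|:U(x)\le u\},\qquad v(u):={\rm Vol}\{x:U(x)\le u\}.$$

**Theorem 3.** *Let $d\ge1$, and let $\pi$ satisfy Assumption 1. Suppose that there are $c>0$, $\sigma>0$ and $\tau\ge0$, with $2\sigma+\tau<1$, such that for all large $u$,*
$$R(u)\le\exp(u^\sigma),\qquad v(u)\ge c\,u^{-\tau}R(u)^d .$$
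*Then $q_*$ is a safeguard for $\pi$.*

**Corollary 2.** *Under Assumption 1, $q_*$ is a safeguard in each of the following cases:*

(i) *$d\ge2$, Assumption 2 holds, and $\pi(x)=O(\exp\{-(\log|x|)^a\})$ for some $a>2$;*

(ii) *$\pi(x)=O(\exp\{-|x|^a\})$ for some $a>d$.*

Both results are proved in Section 4.4.

**Remark 3.** For $d\ge2$, case (i) includes every target in [2, Theorem 6]. Once $q_*$ is given any positive weight, Diminishing Adaptation alone implies ergodicity. In particular, the bounded supports and the second-derivative bounds used there for hyperbolic tails are no longer needed.

By Example 1, case (i) fails at $a=2$, even if $q_*$ is replaced by a density designed for the target. The same is true of case (ii) at $a=d$.

**Proposition 1.** *For each $d\ge2$, there is a spherically symmetric target which satisfies Assumption 1 and $\pi(x)=O(\exp\{-|x|^d\})$, and for which every fixed component is fragile.*

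The construction is in Section 4.5. It shows that when $d\ge2$, even a Gaussian upper bound on $\pi$ is not enough without some control of the shape of $\pi$.

## 4 Proofs of the Results

The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on $d$, $\pi$, $g$, $q_0$ and the mixture weight, but not on the state, on $\gamma$, or on running indices.

### 4.1 Three Lemmas

The first lemma is a special case of the polynomial drift criteria in [2, Theorem 10] and [1, Proposition 2.4]. We include a short proof of the version that we use.

**Lemma 1.** *Suppose that Assumption 1 holds, that $q_0$ is bounded away from zero on compact sets, and that $q_\gamma\ge\theta q_0$ for all $\gamma$, where $\theta>0$. Let $V\ge1$ be locally bounded, with $V(x)\to\infty$ as $|x|\to\infty$. Suppose that for some ball $B$ and some $b<\infty$,*
$$P_\gamma V\le V-\sqrt V+b\,\mathbb I_B\quad\text{for all }\gamma. \tag{2}$$
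*Then Containment holds for every adaptation scheme.*

Proof: Enlarge $B$ so that $\sqrt V\ge2b+1$ outside $B$. There is $\iota>0$ such that $P_\gamma(x,\cdot)\ge\iota\,{\rm Unif}(B)$ for all $x\in B$ and all $\gamma$. Couple two copies of $P_\gamma$ so that they merge with probability at least $\iota$ whenever both are in $B$. Until they merge, the function
$$\Phi(x,y):=\mathbb I(x\ne y)\,\{V(x)+V(y)+(2b+1)/\iota\}$$
has drift at most $-1$. So the expected merging time is at most $\Phi(x,y)$, and
$$\|P_\gamma^n(x,\cdot)-\pi\|_{\rm TV}\le\int\min\{1,\Phi(x,y)/n\}\,\pi(dy).$$
This tends to zero, uniformly over $\gamma$ and over sublevel sets of $V$. It remains to show that $V(X_n)$ is bounded in probability.

Outside $B$, Jensen's inequality gives $P_\gamma\sqrt V\le\sqrt V-1/2$. Together with (2), this gives, outside $B$,
$$P_\gamma\big(\sqrt V+(k+1)/2\big)^2\le\big(\sqrt V+k/2\big)^2,\qquad k\ge0 .$$
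By optional stopping, $\mathbb P(X_m,\dots,X_{m+k-1}\notin B\mid\mathcal G_m)\le4V(X_m)/k^2$.

Fix $n$. Let $T$ be the last time up to $n$ at which the chain is in $B$, with $T=0$ if there is none. Put $b':=b+\sup_{B\cup\{x_0\}}V$. Taking $m=n-k+1$ above gives $\mathbb P(T=n-k)\le4b'/k^2$ for $k\ge1$. Also, (2) gives $\mathbb E[V(X_n);T=n-k]\le b'+kb$. Hence
$$\sup_n\mathbb P(V(X_n)>M)\le\frac{b'}M+\sum_{k\ge1}\min\Big\{\frac{4b'}{k^2},\frac{b'+kb}M\Big\},$$
which tends to zero as $M\to\infty$. □

The second lemma reduces fragility to a property of time-homogeneous chains.

**Lemma 2.** *Let Assumption 1 hold, and let $q_0$ be a fixed component. Suppose that for each $\epsilon\in(0,1)$ there is a measurable family of symmetric densities $q_{\epsilon,x}\ge(1-\epsilon)q_0$, $x\in\mathbb R^d$, such that the kernel*
$$K_\epsilon(x,\cdot):=P_{q_{\epsilon,x}}(x,\cdot)$$
*has no invariant probability measure. Then $q_0$ is fragile.*

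Proof: We have $K_\epsilon\ge(1-\epsilon)P_0$. So there is a small ball $B_0$ with $K_\epsilon(x,\cdot)\ge c\,{\rm Unif}(B_0)$ for $x\in B_0$. Moreover, for every ball $B$ there is $m$ with $\inf_{x\in B}K_\epsilon^m(x,B_0)>0$.

Splitting on $B_0$ produces an atom [11, Chapter 5]. The return time to this atom has infinite mean, since otherwise the occupation measure of one excursion would be a finite invariant measure [11, Chapter 10]. By the renewal theorem [6, Chapter XIII], the probability of being at the atom at time $n$ tends to zero from any initial law $\mu$. Hence $\mu K_\epsilon^n(B_0)\to0$, and then $\mu K_\epsilon^n(B)\to0$ for every ball $B$.

Now fix $x_0$ and $\epsilon$, and set $n_0=0$. At times $n_{k-1}\le n<n_k$, take $\Gamma_n=(k,X_n)$ and use the proposal $q_{\epsilon/k,X_n}$. Given $n_{k-1}$, choose the deterministic time $n_k$ so large that
$$\mathbb P(|X_{n_k}|\le k)\le\frac1k,\qquad\frac1{n_k}\sum_{n=1}^{n_k}\mathbb P(|X_n|\le k)\le\frac1k .$$
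This algorithm satisfies (1). □

Under Assumption 2, fix $\eta\in(0,1)$ and $r_0\ge1$ such that $\langle\hat x,\nabla U(x)\rangle\ge\eta|\nabla U(x)|>0$ for $|x|\ge r_0$. Put $L:=e^{8/\eta}$. Part (i) below is the cone estimate used by Jarner and Hansen [8].

**Lemma 3.** *Let $d\ge2$, let Assumption 2 hold, and let $|x|\ge r_0$.*

(i) *If $\xi$ is a unit vector with $|\xi-\hat x|\le\eta/2$, then $\langle\xi,\nabla U(x)\rangle\ge\frac\eta2|\nabla U(x)|$.*

(ii) *If $|y|\ge L|x|$, then $U(y)-U(x)\ge\frac\eta2\log(|y|/|x|)\,\inf_{|z|\ge|x|}s(z)$.*

Proof: Part (i) follows from the Cauchy–Schwarz inequality. For (ii), let $\xi(t)$, $0\le t\le1$, run from $\hat x$ to $\hat y$ on the unit sphere with speed at most $4$. Put $a=\log(|y|/|x|)$ and $z(t)=|x|e^{at}\xi(t)$. Since $a\eta\ge8$,
$$\frac{d}{dt}U(z(t))\ge(a\eta-4)\,s(z(t))\ge\frac{a\eta}2\,s(z(t)).$$
Integrating over $t$ gives the result. □

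Finally, for a non-decreasing function $f$, write
$$\Delta^\pm f:=\int\big(f(U(y))-f(U(x))\big)^\pm P_\gamma(x,dy)$$
for the expected gain and the expected loss of $f(U)$ in one step from $x$. A proposal which raises $U$ by $t$ is accepted with probability $e^{-t}$. So, with $u=U(x)$,
$$\Delta^+f\le\sup_{t\ge0}e^{-t}\{f(u+t)-f(u)\} \tag{3}$$
for every symmetric proposal. Bounds of this kind appear in [12, Proposition 3] and are used in [2].

### 4.2 Proof of Theorem 2(i)

**The safeguard.** Let $t_i:=\exp(2^i)$ and $g_i:=g(t_i)$. The interval $[t_{i-1},t_i]$ contributes at least $2^{i-1}/(g_i\log g_i)$ to $I(g)$. Treating the cases $g_i\ge4^i$ and $g_i<4^i$ separately, we obtain $\sum_{i\ge1}2^i/(ig_i)<\infty$.

Choose $1\le\omega_i\to\infty$ so slowly that $\sum_i\omega_i^22^i/(ig_i)<\infty$. Define
$$\lambda_i:=\frac{\omega_i2^i}{i\,g_i},\qquad p_i\propto\omega_i\lambda_i+i^{-2},\qquad q_g:=\sum_{i\ge1}p_i\,{\rm Unif}(B(0,t_i)),$$
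where $\sum_ip_i=1$. This density is bounded away from zero on compact sets.

Now let $\pi$ be as in the theorem, and let $q_\gamma\ge\theta q_g$ for all $\gamma$. We consider only indices $i\ge i_0$, where $i_0$ is large enough for the estimates below and for $\lambda_i\le1$.

**The levels on which the $i$th ball acts.** By Lemma 3(ii), $U(x)\to\infty$ as $|x|\to\infty$. Put
$$a_i:=\max_{|x|\le2t_i}U(x),\qquad b_i:=\min_{|x|\ge2^{i/2}t_i}U(x).$$
For large $i$ the maximum is attained on the sphere $|x|=2t_i$. So Lemma 3(ii) gives $b_i-a_i\ge c\,i\,g_i$, and hence
$$\lambda_i(b_i-a_i)\ge c\,\omega_i2^i. \tag{4}$$

Suppose that $a_i<U(x)<b_i$, so that $2t_i<|x|<2^{i/2}t_i$. Consider increments $z$ with
$$\eta t_i/8\le|z|\le\eta t_i/4,\qquad|\hat z+\hat x|\le\eta/4 .$$
These have $q_\gamma$-probability at least $c\,\omega_i\lambda_i$. Every point $y$ between $x$ and $x+z$ satisfies $t_i\le|y|\le2|x|$ and $|\hat y-\hat x|\le2|z|/|x|\le\eta/4$. Applying Lemma 3(i) at these points, with $\xi=-\hat z$, gives
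$$U(x)-U(x+z)\ge c\,t_ig_i/|x|\ge c\,2^{-i/2}g_i\ge1/\lambda_i. \tag{5}$$

**The drift function.** Define
$$f_i(u):=\exp\{\lambda_i(\min(u,b_i)-a_i)^+\}-1,\qquad V(x):=1+\sum_{i\ge i_0}f_i(U(x)).$$
Only finitely many terms are non-zero on any compact set. Write $u=U(x)$. Since $e^{-t}(e^{\lambda_it}-1)\le\lambda_i$, the bound (3) gives
$$\Delta^+f_i\le\lambda_i(1+f_i(u))\,\mathbb I(u<b_i).$$
If $u<a_i+1/\lambda_i$, this is at most $e\lambda_i$. If $a_i+1/\lambda_i\le u<b_i$, then (5) gives
$$\Delta^-f_i\ge c\,\omega_i\lambda_i(1-e^{-1})(1+f_i(u))\ge2\Delta^+f_i .$$
So in all cases $\Delta^+f_i\le e\lambda_i+\frac12\Delta^-f_i$.

Also, $f_i(U)$ vanishes on $B(0,1)$, and downhill proposals are always accepted. Therefore $\Delta^-f_i\ge\theta\kappa(x)f_i(u)$, where $\kappa(x):=\int_{B(0,1)}q_g(y-x)\,dy$. Summing over $i$ gives
$$P_\gamma V(x)-V(x)\le e\sum_i\lambda_i-\tfrac12\theta\kappa(x)\,(V(x)-1). \tag{6}$$

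For large $|x|$, choose $l$ with $t_{l-1}<|x|+1\le t_l$. Then
$$\kappa(x)\ge p_lt_l^{-d}\ge c\,l^{-2}t_l^{-d}.$$
Since $t_{l-1}=t_{l-2}^2$, we have $U(x)\ge b_{l-2}$. So by (4),
$$V(x)\ge\exp(c\,\omega_{l-2}2^{l-2})=t_l^{\,c\,\omega_{l-2}/4}.$$
Thus $V(x)\to\infty$ and $\kappa(x)\sqrt{V(x)}\to\infty$. Hence (6) implies (2), and Lemma 1 completes the proof. □

### 4.3 Proof of Theorem 2(ii)

Fix $q_0$ and $\epsilon\in(0,1)$. We construct a kernel $K_\epsilon$ as in Lemma 2, and show that an invariant probability measure for it would force $I(g)<\infty$.

Enlarge $r_0$ so that $0<s_0\le s(x)\le Cg(|x|)$ for $|x|\ge r_0$. Then $U(x)\to\infty$, by Lemma 3(ii). The growth assumption on $g$ gives
$$g(e^lr)\le C\,2^lg(r),\qquad r\ge1,\quad l=0,1,2,\dots \tag{7}$$
Put $h:=\eta s_0/(2L+4)$ and $a_0:=e^{-2h}/2$.

The first step is a symmetric proposal whose candidates all lie uphill. It aims across the origin, so that the mirror-image candidate points outwards.

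**Lemma 4.** *For $|x|\ge Lr_0$ there is a symmetric density $k_x$, measurable in $x$, whose acceptance probability from $x$ is $a(x)\ge a_0$. The law $J(x,\cdot)$ of its candidate, conditional on acceptance, satisfies:*

(i) *$J(x,\cdot)$ is concentrated on $\{y:U(y)\ge U(x)+h,\ |x|/L\le|y|\le(L+2)|x|\}$;*

(ii) *$J(x,B(z,\rho))\le C\rho/|x|$ for all $z\in\mathbb R^d$ and $\rho>0$.*

Proof: Choose a unit vector $\xi$ uniformly from the cap $|\xi+\hat x|\le\eta/2$. Independently, choose $u$ uniformly from $[U(x)+h,U(x)+2h]$. By Lemma 3(ii),
$$U(|x|\xi/L)\le U(x),\qquad U(L|x|\xi)\ge U(x)+4s_0>U(x)+2h .$$
So there is a unique point $W$ with $\hat W=\xi$, $|x|/L\le|W|\le L|x|$ and $U(W)=u$. On its support, $W$ has density proportional to $\langle\hat y,\nabla U(y)\rangle|y|^{1-d}$, which is jointly measurable in $(x,y)$.

Let $k_x$ be the density of $\pm(W-x)$, with a fair random sign. The candidate is then $W$ or $W':=2x-W$. The candidate $W$ alone gives $a(x)\ge a_0$, and it lies in the set in (i).

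The vector $W'-x=x-W$, and all points between $x$ and $W'$, lie in the planar cone spanned by $\hat x$ and $-\xi$. So their directions are within $\eta/2$ of each other. Those points have norms in $[|x|,(L+2)|x|]$, and $|W'-x|\ge|x|$. By Lemma 3(i),
$$U(W')-U(x)\ge|x|\cdot\frac\eta2\cdot\frac{s_0}{(L+2)|x|}=h .$$
This proves (i).

If two points of $B(z,\rho)$ have norm at least $|x|/L$, then their directions are within $4L\rho/|x|$ of each other. Since $\xi$ is uniform on a fixed cap and $d\ge2$,
$$\mathbb P(W\in B(z,\rho))\le\min\{1,C(\rho/|x|)^{d-1}\}\le C\rho/|x| .$$
The same bound holds for the reflected point $W'$. Conditioning on acceptance costs at most a factor $1/a_0$, which proves (ii). □

For $|x|<Lr_0$, set $k_x:=q_0$, $a(x):=1$ and $J(x,\cdot):=P_0(x,\cdot)$. With $\delta:=a_0\epsilon$, define
$$q_{\epsilon,x}:=\frac{a(x)q_0+\delta k_x}{a(x)+\delta}\ \ge\ (1-\epsilon)q_0 .$$
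Writing ${\rm Id}$ for the identity kernel, we have
$$K_\epsilon-{\rm Id}=\frac{a}{a+\delta}\,\big\{(P_0-{\rm Id})+\delta(J-{\rm Id})\big\}.$$

Suppose, for a contradiction, that $K_\epsilon$ has an invariant probability measure $\mu$. Let $\nu$ be the probability measure proportional to $\frac a{a+\delta}\,\mu$, and put $\beta:=1/(1+\delta)$. Then $\nu=\beta\,\nu P_0+(1-\beta)\,\nu J$. Iterating gives
$$\nu=\nu S,\qquad S:=(1-\beta)\sum_{n\ge0}\beta^nJP_0^n. \tag{8}$$
Also $\nu\ge\beta^n\nu P_0^n$ for all $n$, so $\nu$ has unbounded support.

The next lemma bounds the probability that the fixed component undoes an uphill move and brings the chain inside a given radius. For $Z\sim q_0$ and $r\ge1$, define
$$p(r):=\mathbb E\min\Big\{1,\ \frac{|Z|\,g(r)}r,\ \Big(\frac r{|Z|}\Big)^{\alpha}\Big\}\in(0,1],\qquad\alpha:=\eta s_0/2 .$$
By (7), changing $r$ by a bounded factor changes $p(r)$ by at most a bounded factor.

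**Lemma 5.** *There is $r_1$ such that, for all $|x|\ge r_1$ and $\rho\ge r_1$,*
$$S\big(x,\{y:U(y)\le U(x),\ |y|\le\rho\}\big)\le C\,\frac\rho{|x|}\,p(|x|).$$

Proof: Take $r_1\ge2Lr_0$ so large that
$$\beta\,\{1+\mathbb P(|Z|>r_1)\}<1. \tag{9}$$
Write $r=|x|$, and let $F$ be the set in the statement. By Lemma 4(i), $J(x,F)=0$.

Fix $n\ge1$, and let $Y_0\sim J(x,\cdot)$. Take $Z_1,\dots,Z_n\sim q_0$ and standard exponential variables $E_1,\dots,E_n$, all independent of each other and of $Y_0$. Generate the $P_0$-chain $Y_1,\dots,Y_n$ by accepting $Z_i$ exactly when $U(Y_{i-1}+Z_i)-U(Y_{i-1})\le E_i$. We give two necessary conditions for $Y_n\in F$.

*First condition.* Let $\mathcal A:=\{y:r/(2L)\le|y|\le(L+3)r\}$. By (7), $|\nabla U|\le Cg(r)/r$ on $\mathcal A$. So, by Lemma 4(i), we can choose $\ell=c\,r/g(r)$ such that $B(Y_0,\ell)\subset\mathcal A$ and $U>U(x)$ on $B(Y_0,\ell)$.

Put $A:=(L+1)(L+3)$. If $y\in\mathcal A$ and $|z|\ge Ar$, then $|y+z|/|y|\ge L|z|/(Ar)$. So Lemma 3(ii) gives
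$$U(y+z)-U(y)\ge\alpha\log\big(|z|/(Ar)\big). \tag{10}$$

Call the index $i$ *active* if
$$|Z_i|\ge\ell/n\quad\text{and}\quad E_i\ge\alpha\log\big(|Z_i|/(Ar)\big).$$
If no index is active, then (10) and induction show that every accepted increment is shorter than $\ell/n$. In that case $Y_n\in B(Y_0,\ell)$, so $Y_n\notin F$. Whether $i$ is active depends only on $(Z_i,E_i)$, and
$$\mathbb P(i\text{ is active})=\mathbb E\big[\mathbb I(|Z|\ge\ell/n)\min\{1,(Ar/|Z|)^\alpha\}\big]\le C\,n\,p(r).$$

*Second condition.* Let $N$ be the number of indices $i\le n$ with $|Z_i|>\rho$. The displacement $Y_n-Y_0$ is the sum of a subset of the $Z_i$, and those of length at most $\rho$ contribute at most $n\rho$. So $|Y_n|\le\rho$ forces $Y_0$ into one of $2^N$ balls of radius $(n+1)\rho$, whose centres depend only on $Z_1,\dots,Z_n$. By Lemma 4(ii), the conditional probability of this, given all the $(Z_i,E_i)$, is at most $C\,2^Nn\rho/r$.

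Combining the two conditions, and using independence across indices,
$$JP_0^n(x,F)\le C\,\frac{n\rho}r\sum_{i=1}^n\mathbb E[2^N;\ i\text{ is active}]\le C\,n^3\,\{1+\mathbb P(|Z|>\rho)\}^{n-1}\,\frac\rho r\,p(r).$$
By (9), these bounds are summable against $\beta^n$. □

**Balancing the flow across each level.** Define
$$A_j:=\{jh\le U<(j+1)h\},\qquad m_j:=\nu(A_j),\qquad R_j:=\max\{|x|:U(x)\le(j+1)h\}.$$
Fix $j_0$ so large that $U<j_0h$ on $B(0,e\,r_1)$, and consider $j\ge j_0$. Since $h<4s_0$, Lemma 3(ii) gives $R_j/L\le|x|\le R_j$ on $A_j$. A point attaining $R_j$ has $U=(j+1)h$, so it lies in $A_{j+1}$. Hence $R_j\le R_{j+1}\le LR_j$. Also $R_j\to\infty$.

By (8), the flow of $\nu$ under $S$ out of $\{U<(j+1)h\}$ equals the flow into that set. The outward flow is at least $(1-\beta)m_j$, by Lemma 4(i) and the term $n=0$ of $S$. The inward flow is bounded by Lemma 5 with $\rho=R_j$. Therefore
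$$m_j\le C\,R_jH_j,\qquad\text{where}\quad H_j:=\sum_{w>j}\frac{m_w\,p(R_w)}{R_w}.$$
It follows that, for $j>j_0$,
$$H_{j-1}=H_j+\frac{m_j\,p(R_j)}{R_j}\le\{1+Cp(R_j)\}\,H_j .$$
Now $H_j\le1/R_j$, while $H_{j_0}>0$ because $\nu$ has unbounded support. Iterating and taking logarithms gives
$$\log R_j\le C+C\sum_{w=j_0+1}^jp(R_w). \tag{11}$$

Put $G_i:=g(e^i)$. If $e^i\ge r_0$, then $U$ varies by at most $CG_i$ over the annulus $e^i\le|x|\le e^{i+1}$. Since $U=(w+1)h$ at a point attaining $R_w$, at most $CG_i$ of the radii $R_w$ lie in $[e^i,e^{i+1})$. For large $k$, apply (11) to the largest $j$ with $R_j<e^{k+1}$, which has $R_j\ge e^{k+1}/L$. After adjusting the constants, we obtain
$$k+1\le C+C\sum_{i=0}^kG_i\,p(e^i)\qquad\text{for all }k\ge0. \tag{12}$$

**No fixed component satisfies (12).** The weights $1/(G_i\log G_i)$ are non-increasing. So (12) and summation by parts give
$$I(g)\le\sum_{i\ge0}\frac1{G_i\log G_i}\le C+C\sum_{i\ge0}\frac{p(e^i)}{\log G_i}. \tag{13}$$
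The last sum equals $\mathbb E\,\Psi(|Z|)$, where
$$\Psi(t):=\sum_{i\ge0}\frac{\min\{1,\ te^{-i}G_i,\ (e^i/t)^\alpha\}}{\log G_i}.$$

We claim that $\Psi$ is bounded. Let $m:=\max\{0,\lceil\log t\rceil\}$. The terms with $i<m$ sum to at most $\sum_{i<m}(e^i/t)^\alpha\le C$. By (7), the remaining terms sum to at most
$$\frac1{\log G_m}\sum_{l\ge0}\min\{1,\ C(2/e)^lG_m\}\le C .$$
This proves the claim. So (13) gives $I(g)<\infty$, a contradiction. Hence $K_\epsilon$ has no invariant probability measure, and $q_0$ is fragile by Lemma 2. □

### 4.4 Proofs of Theorem 3 and Corollary 2

Proof of Theorem 3: Let $q_\gamma\ge\theta q_*$ for all $\gamma$. Choose $\rho$ with $\sigma<\rho<1-\sigma-\tau$, and $u_0\ge1$ with $v(u_0)\ge1$. Define
$$\varphi(t):=\frac{\rho\,t^{\rho-1}\exp(t^\rho)}{v(t)},\qquad f(u):=\int_{u_0}^{\max(u,u_0)}\varphi(t)\,dt,\qquad V:=1+f(U).$$
For large $u$ we have $v(u)\le C\exp(du^\sigma)$, and so
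$$c\exp(u^\rho-du^\sigma)\le f(u)\le\exp(u^\rho).$$
Since $R(u)<\infty$, we have $U(x)\to\infty$. Thus $V$ is locally bounded and tends to infinity.

Write $u=U(x)$. For $u\ge u_0$ and $t\ge0$ we have $\varphi(u+t)\le e^t\varphi(u)$. So (3) gives $\Delta^+f\le\varphi(\max(u,u_0))$ for all $x$.

For large $u$, every $y$ with $U(y)\le u$ has $|y-x|\le2R(u)$, and therefore
$$q_\gamma(y-x)\ge c\,R(u)^{-d}u^{-\sigma}(\log u)^{-2}.$$
By Fubini's theorem,
$$\int\big(f(u)-f(U(y))\big)^+dy=\int_{u_0}^u\varphi(t)v(t)\,dt=\exp(u^\rho)-\exp(u_0^\rho).$$
Hence $\Delta^-f\ge c\,R(u)^{-d}u^{-\sigma}(\log u)^{-2}\exp(u^\rho)$. As $u\to\infty$, it follows that, uniformly in $\gamma$,
$$\frac{\Delta^+f}{\Delta^-f}\le C\,u^{\rho-1+\sigma+\tau}(\log u)^2\to0,\qquad\frac{\Delta^-f}{\sqrt{V(x)}}\ge c\exp\{u^\rho/2-(d+1)u^\sigma\}\to\infty .$$
So (2) holds, and Lemma 1 applies. □

Proof of Corollary 2: In case (i), take $\sigma\in(1/a,1/2)$. By Lemma 3(ii), the set $\{U\le u\}$ contains $\{r_0\le|x|\le R(u)/L\}$. So Theorem 3 applies with $\tau=0$. In case (ii), $R(u)\le Cu^{1/a}$ and $v(u)\ge1$ for large $u$. So Theorem 3 applies with $\tau=d/a$ and small $\sigma$. □

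### 4.5 Proof of Proposition 1

**The target.** For $j\ge1$, let $r_j:=j^{1/d}$, and define the shells
$$T_j:=\{x:r_j\le|x|\le r_j+w_j\},\qquad0<w_j\le(r_{j+1}-r_j)/2 .$$
Let $\Lambda(r):=\exp(\exp(e^r))$. Up to one normalising constant, let $\pi$ equal $e^{-j}$ on $T_j$ and $e^{-\Lambda(|x|)}$ off the shells. Then Assumption 1 holds, and $\pi(x)=O(e^{-|x|^d})$.

Let $W_j\sim{\rm Unif}(T_j)$. We claim that the widths can be chosen so that
$$\mathbb P(W_j+z\in T_i)\le2^{-i}r_j^{1-d}\qquad\text{whenever }j\ne i\text{ or }|z|\ge1. \tag{14}$$
Condition on $|W_j|=r$, so that $W_j+z$ is uniform on the sphere with centre $z$ and radius $r$. In the cases covered by (14), this sphere can meet $T_i$ only if $|z|\ge c_ir$. Here $c_i$, and $C_i$ below, depend only on $i$ and $d$.

Since $|W_j+z|^2=r^2+|z|^2+2\langle W_j,z\rangle$, the intersection is a spherical zone of height at most $C_iw_i/r$. It lies within distance $r_{i+1}$ of its axis. Its area is therefore at most $C_iw_i$ if $d\ge3$, and at most $C_i\sqrt{w_i}$ if $d=2$. Dividing by the area of the sphere and taking $w_i$ small proves (14).

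**The fixed component rarely leaves a shell.** Fix $q_0$, and let $\kappa_j$ be the probability that one $P_0$-step from $W_j$ leaves $T_j$. Let $\rho_j$ be the least $\rho\ge1$ with $\Lambda(\rho)\ge2j$. From $T_j$, a candidate which is off the shells and outside $B(0,\rho_j)$ is accepted with probability at most $e^{-j}$. So, for $Z\sim q_0$ independent of $W_j$,
$$\kappa_j\le\sum_{i\ne j}\mathbb P(W_j+Z\in T_i)+\mathbb P(|W_j+Z|\le\rho_j)+e^{-j}.$$

For fixed $z$, the probability in (14) vanishes unless $|r_j-|z||\le r_i+2$. Similarly, $\mathbb P(|W_j+z|\le\rho)$ is at most $C\rho^{d-1}r_j^{1-d}$, and it vanishes unless $|r_j-|z||\le\rho+1$. Since $r_j^{1-d}\le C(r_{j+1}-r_j)$, the sum of $r_j^{1-d}$ over those $r_j$ in any interval of length $l$ is at most $C(l+1)$. Consequently,
$$\kappa_j\to0,\qquad\sum_{j\le n}\kappa_j\le C\sum_i2^{-i}r_i+C\rho_n^d=o(\log n). \tag{15}$$

**The adaptive component.** Fix $\epsilon\in(0,1)$, and put $\delta:=\epsilon/(2e)$. For $x\in T_j$, let $k_x$ be the density of $\pm(W_{j+1}-x)$, with a fair sign, and set $q_{\epsilon,x}:=(1-\epsilon)q_0+\epsilon k_x$. Off the shells, set $q_{\epsilon,x}:=q_0$.

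From $x\in T_j$, the candidate $W_{j+1}$ is accepted with probability $1/e$. The other candidate has the law of $W_{j+1}+2x$, and its norm is at least $r_j-2$. This exceeds $\rho_j$ for large $j$. By (14), that candidate is then accepted with probability at most
$$\chi_j:=e^{-j}+\sum_{i:\,r_i\ge r_j-3}2^{-i},$$
and $\sum_j\chi_j<\infty$.

Let $P_0^{(j)}$ be $P_0$ killed on leaving $T_j$. For large $j$ and $x\in T_j$, we have shown that
$$K_\epsilon(x,\cdot)\ge\delta\,{\rm Unif}(T_{j+1})+Q_j(x,\cdot),\qquad Q_j:=(1-\epsilon)P_0^{(j)}+(\epsilon-\delta-\chi_j)\,{\rm Id}.$$
Since $\pi$ is $P_0$-invariant and constant on $T_j$, we have ${\rm Unif}(T_j)P_0^{(j)}\le{\rm Unif}(T_j)$. So the killed chain, started uniformly, loses mass at most $\kappa_j$ in each step. By the binomial expansion,
$${\rm Unif}(T_j)\,Q_j^n(T_j)\ge(1-\delta-\chi_j)^n(1-n\kappa_j).$$

Suppose that $K_\epsilon$ has an invariant probability measure $\mu$. Since $K_\epsilon\ge(1-\epsilon)P_0$, every shell has positive $\mu$-measure. For large $j$, invariance gives
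$$\mu|_{T_j}\ge\delta\,\mu(T_{j-1})\,{\rm Unif}(T_j)+\mu|_{T_j}Q_j .$$
Iterating this inequality gives
$$\mu(T_j)\ge\delta\,\mu(T_{j-1})\sum_{n\ge0}(1-\delta-\chi_j)^n(1-n\kappa_j)\ge\mu(T_{j-1})\Big(1-\frac{\chi_j+\kappa_j}\delta\Big).$$
By (15), $\mu(T_n)\ge n^{-o(1)}$, which contradicts $\sum_n\mu(T_n)\le1$. So $q_0$ is fragile, by Lemma 2. □
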